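\documentclass[12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}

\begin{document}

\title{Two-Pirate Fingerprinting with Random Codes and Minimum Distance Decoding: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lin, Shahmohammadi and El Gamal showed that, against two pirates who average their copies, the i.i.d.\ and the random linear binary ensembles both have fingerprinting capacity $1/2$ under minimum distance decoding. This note gives a short self-contained proof. For linear codes, achievability rests on the linear independence of two distinct nonzero binary vectors, and the converse counts the forgeries that have a given erasure pattern. One binomial estimate, applied with opposite signs, finishes both directions. No typical sets, distance distributions or enumeration of matrices by rank are needed. The bounds hold at every length $n$. Let $0<\gamma\le1/2$, break ties in a fixed or uniformly random order, and average over the code and the coalition. Then the probability of misidentification at rates $R\le1/2-\gamma$, and that of correct identification at rates $R\ge1/2+\gamma$, are at most an absolute constant times $2^{-\gamma^2n}$. The same estimate recovers the achievability of all rates below $1-h(1/4)\approx0.189$ against two pirates under the marking assumption, using secret i.i.d.\ or random coset codes.
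\end{abstract}

\section{Introduction}

In digital fingerprinting, a \emph{distributor} hides a different binary word, the \emph{fingerprint}, in the copy sold to each \emph{user}, so that a leaked copy points to its owner \cite{BS}. A \emph{coalition} of users, called \emph{pirates}, can combine their copies into a forgery that carries none of their fingerprints intact. The distributor must then name one of the pirates. The most natural rule is minimum distance (MD) decoding, which accuses the user whose fingerprint is nearest to the forgery. This note concerns the rates at which that rule succeeds against two pirates.

We begin with the \emph{averaging attack} \cite{TWWL}. The main theorem of Lin, Shahmohammadi and El Gamal \cite[Theorems 1 and 2]{LSE} is that its threshold rate is $1/2$, both for i.i.d.\ codebooks and for linear codes with a random parity check matrix. Their proof for linear codes counts binary matrices of a given rank by a recursion, estimates the result by a Taylor expansion, and imports the distance distribution of random codes from \cite{BF}.

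The shortest earlier proof of achievability that we know is due to Anthapadmanabhan and Barg \cite[Theorem 4.1]{AB}, in the language of frameproof codes. It discards the pairs of fingerprints whose joint type is atypical and conditions on a typical pair. It then uses typicality to show that every competing word is linearly independent of that pair, and applies a union bound. The same paper relates the problem to minimal codewords, whose number in a random linear code was computed by Ashikhmin and Barg \cite{AsB}. It also states the corresponding result above rate $1/2$, referring to Chernoff bounds for the omitted details \cite[Proposition 4.3 and Corollary 4.4]{AB}. The threshold appeared again in the work of Liva and Polyanskiy \cite{LP} on the two-user adder channel with a common codebook. As reported in \cite{FLNP} and \cite[Section 5.5]{ARF}, linear codes cannot exceed rate $1/2$ on that channel, and the analysis again goes through minimal codewords.

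Our proof for linear codes is one sum in each direction. Both sums run over the possible differences $\bw$ of the pirates' fingerprints. With $l$ parity checks, they bound the probabilities of failure and of success by constant multiples of
\[
2^{-n}\sum_{\bw\in\{0,1\}^n}\min\{1,2^{|\bw|-l}\}
\qquad\text{and}\qquad
2^{-n}\sum_{\bw\in\{0,1\}^n}\min\{1,2^{l-|\bw|}\},
\]
respectively, and a one-line lemma estimates both. There is no division into typical and atypical pairs, no formula for the distribution of a rank, and no appeal to the structure of minimal codewords. The converse comes out stronger than in \cite{LSE}: the probability of success vanishes exponentially.

The tools are classical, and our contribution is the shorter route through them. We take from \cite{AB} the union bound over competing words and the translation by one pirate's fingerprint, which appear there in separate arguments. The inequality $\min\{1,z\}\le z^s$ is Gallager's device \cite{Gal65}, and its use with the opposite sign above capacity parallels Arimoto's converse \cite{Ari}. Counting the possible outputs is the usual converse argument for the erasure channel; see, e.g., \cite{PPV}. No result of these papers is assumed below.

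We then turn to the \emph{marking assumption} of \cite{BS}, under which the pirates may fill the positions where their fingerprints differ in any way they like. For two pirates, a decoder that examines pairs of users achieves rate $1/4$ \cite{ABD}, while MD decoding achieves all rates below $1-h(1/4)$ with secret i.i.d.\ or random coset codes \cite[Theorems 4 and 5]{LSE}. Our lemma gives these two theorems in a single argument. We do not treat the results of \cite{LSE} on larger coalitions or on belief propagation.

Section~\ref{sec:not} fixes the model and proves the lemma. Section~\ref{sec:avg} contains the proof of the main theorem, Section~\ref{sec:mark} deals with the marking assumption, and Section~\ref{sec:con} concludes.

\section{Notations and Problem Statement}\label{sec:not}

Logarithms are to base $2$, and $h$ is the binary entropy function. Binary vectors are added in $\F_2^n$. We write $|\bw|$ for the Hamming weight, $d_H$ for the Hamming distance, and $\bv\preceq\bw$ if the support of $\bv$ is contained in that of $\bw$. For a length $n$ and a rate $R$, put
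\[
M=2^{nR}\ge2,\qquad l=n(1-R),\qquad\text{so that}\quad M2^l=2^n.
\]
User $u$ receives a fingerprint $\bX_u\in\F_2^n$ from a randomly drawn codebook. The pirates $(A,B)$ are a uniformly chosen ordered pair of distinct users, and their \emph{difference} is
\[
\bW=\bX_A+\bX_B.
\]
The decoder sees the codebook and the forgery $\bY$, and accuses one user. The \emph{misidentification probability} $P_m$ is the probability that this user is neither $A$ nor $B$, averaged over the codebook and the coalition.

In the averaging attack, bits are represented by $\pm1$ and $\bY$ is the real average of the two fingerprints. Thus $\bY$ is zero, or \emph{erased}, on the support of $\bW$, and shows the pirates' common bits in the other $n-|\bW|$ positions. Call a word $\bz$ \emph{consistent} if it agrees with $\bY$ in the unerased positions, that is, if $\bz+\bX_A\preceq\bW$. Both pirates are consistent, and an erased position is equally far from $+1$ and $-1$. The codewords nearest to $\bY$ are therefore exactly the consistent ones.

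Under the marking assumption, $\bY\in\F_2^n$ is drawn according to an arbitrary strategy $V(\,\cdot\mid\bX_A,\bX_B)$, subject only to agreeing with the pirates wherever they agree with each other. The strategy may depend on the coalition and on the ensemble. As in \cite{LSE}, the codebook drawn from the ensemble is secret.

From now on, $D$ denotes a binomial random variable with parameters $(n,1/2)$, so that $\E f(D)=2^{-n}\sum_{\bw}f(|\bw|)$, and $\gamma$ denotes any number in $(0,1/2]$.

\begin{lemma}\label{lem}
Let $S=cD+c'$ for real constants $c,c'$ with $|c|\le1$. If $\E S\le-\gamma n$, then
\[
\E\min\{1,2^S\}\le2^{-\gamma^2n}.
\]
\end{lemma}

\begin{IEEEproof}
We have $\min\{1,z\}\le z^{2\gamma}$ for $z>0$. Also $2S=2\E S+c(2D-n)$, where $2D-n$ is a sum of $n$ independent uniform signs. Hence, using $\cosh x\le e^{x^2/2}$,
\[
\E\min\{1,2^S\}\le\E\,2^{2\gamma S}
=2^{2\gamma\E S}\cosh^n(\gamma c\ln2)
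\le2^{-2\gamma^2n}\,2^{\gamma^2n}.
\]
\end{IEEEproof}

\section{The Averaging Attack}\label{sec:avg}

We use the notion of capacity from \cite{LSE}.

\begin{definition}\label{def}
A rate is \emph{MD-achievable} for an ensemble if, at that rate, $P_m$ under MD decoding decays exponentially in $n$. The ensemble has \emph{capacity} $R_{\mathcal E}$ if every smaller rate is MD-achievable and, at every larger rate, $P_m$ is bounded away from zero for large $n$.
\end{definition}

Since $\E(D-l)=n(R-1/2)$, Lemma~\ref{lem} with $S=\pm(D-l)$ gives
\begin{align}
\E\min\{1,2^{D-l}\}&\le2^{-\gamma^2n}\qquad\text{if }R\le1/2-\gamma,\label{eq:below}\\
\E\min\{1,2^{l-D}\}&\le2^{-\gamma^2n}\qquad\text{if }R\ge1/2+\gamma.\label{eq:above}
\end{align}
It remains to bound $P_m$ by the first expectation and $1-P_m$ by the second. As $\gamma$ is arbitrary, this identifies the capacity, and rounding $M$ or $l$ to an integer has no effect on it. The two theorems below are proved independently of each other.

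\begin{theorem}\label{thm:iid}
Under the two-pirate averaging attack and MD decoding, with ties broken in a fixed or uniformly random order, the i.i.d.\ ensemble has capacity $1/2$. More precisely,
\[
P_m\le2^{-\gamma^2n}\ \text{ if }R\le\tfrac12-\gamma,
\qquad
1-P_m\le4\cdot2^{-\gamma^2n}\ \text{ if }R\ge\tfrac12+\gamma.
\]
\end{theorem}

\begin{IEEEproof}
\textbf{Encoder:} The $M$ fingerprints are independent and uniform on $\F_2^n$. In particular, $|\bW|$ is distributed as $D$.

\smallskip\noindent
\textbf{Decoder:} The first consistent user in the given order is accused. If the order is random, we condition on it.

\smallskip\noindent
\emph{Achievability:} Given the pirates' fingerprints, each innocent user is consistent with probability $2^{|\bW|-n}$. The union bound gives
\[
P_m\le\E\min\{1,M2^{D-n}\}=\E\min\{1,2^{D-l}\},
\]
and \eqref{eq:below} applies.

\smallskip\noindent
\emph{Converse:} Condition on $B$, on $\bW$, and on the fingerprints of the $M-1$ users other than $B$. For every value of $(A,B)$, these fingerprints and $\bW$ are independent and uniform. Hence $A$ is still uniform among the $M-1$ users. To be accused, $A$ must be the first of them to carry its pattern on the unerased positions. There are $2^{n-|\bW|}$ patterns, so this has probability at most $2^{n-|\bW|}/(M-1)\le2\cdot2^{l-|\bW|}$. By symmetry, $B$ is accused with the same overall probability as $A$. Therefore
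\[
1-P_m\le4\,\E\min\{1,2^{l-D}\},
\]
and \eqref{eq:above} applies.
\end{IEEEproof}

Intuitively, $2^{|\bW|-l}$ is the number of users per pattern. When it is small, the pirates have their pattern to themselves, and when it is large, they are lost in a crowd. The same quantity governs linear codes.

\begin{theorem}\label{thm:lin}
Under the two-pirate averaging attack and MD decoding, the binary linear ensemble defined by a uniformly random $l\times n$ parity check matrix has capacity $1/2$. More precisely, however ties are broken,
\[
P_m\le2\cdot2^{-\gamma^2n}\ \text{ if }R\le\tfrac12-\gamma,
\qquad
1-P_m\le4\cdot2^{-\gamma^2n}\ \text{ if }R\ge\tfrac12+\gamma.
\]
The second bound holds for every decoder. If the matrix is conditioned to have full rank, both bounds hold with the constants doubled.
\end{theorem}

\begin{IEEEproof}
\textbf{Encoder:} Draw $\bH$ uniformly from $\F_2^{l\times n}$, and give each word of $C=\ker\bH$ to one user; thus $|C|\ge M$. Any $j$ fixed linearly independent vectors all lie in $C$ with probability $2^{-jl}$. Given $\bH$, the pair $(\bX_A,\bW)$ is uniform on $C\times(C\setminus\{\zero\})$. So each nonzero codeword equals $\bW$ with probability at most $1/(M-1)\le2/M$.

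\smallskip\noindent
\textbf{Decoder:} The MD decoder returns any consistent codeword. It can find one by solving the parity checks for the erased bits.

\smallskip\noindent
\emph{Achievability:} Call $\bw\ne\zero$ \emph{bad} if $C$ contains both $\bw$ and some $\bv\preceq\bw$ other than $\zero$ and $\bw$. If an innocent codeword $\bz$ is consistent, then $\bv=\bz+\bX_A$ shows that $\bW$ is bad. A fixed $\bw\neq\zero$ lies in $C$ with probability $2^{-l}$. Two distinct nonzero binary vectors are linearly independent, so each of the at most $2^{|\bw|}$ candidates $\bv$ lies in $C$ together with $\bw$ with probability $2^{-2l}$. Therefore
\[
P_m\le\frac2M\sum_{\bw\ne\zero}\Pr(\bw\text{ is bad})
\le\frac2M\sum_{\bw\ne\zero}2^{-l}\min\{1,2^{|\bw|-l}\}
\le2\,\E\min\{1,2^{D-l}\},
\]
where the last step uses $M2^l=2^n$. Now apply \eqref{eq:below}.

\smallskip\noindent
\emph{Converse:} Take any decoder and fix its coins, if it has any. Given $\bH$ and $\bW=\bw$, there are at most $2^{n-|\bw|}$ possible forgeries, and hence at most that many users who can be accused. Each pirate is uniform on $C$, so is one of these users with probability at most $2^{n-|\bw|}/M=2^{l-|\bw|}$. Since $\Pr(\bW=\bw)\le(2/M)2^{-l}$ and there are two pirates,
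\[
1-P_m\le\frac2M\sum_{\bw\ne\zero}2^{-l}\cdot2\min\{1,2^{l-|\bw|}\}
\le4\,\E\min\{1,2^{l-D}\}.
\]
Now apply \eqref{eq:above}. The statement about full rank is checked in the Appendix.
\end{IEEEproof}

Two choices account for the saving over \cite{LSE} and \cite{AB}. First, we work with differences. A consistent word can be linearly dependent on the pirates' fingerprints, which is one of the uses of typicality in \cite{AB}, but $\bv$ and $\bw$ are independent without exception. Second, we sum over $\bw$ instead of conditioning the code on the pirates' fingerprints. The factor $2^{-l}/M=2^{-n}$ then turns each sum into an average over the whole cube, so no separate statement about the distances in $C$ is required.

\section{The Marking Assumption}\label{sec:mark}

When the pirates may use any admissible strategy, a Hamming ball takes the place of the set of consistent words. We treat the i.i.d.\ ensemble together with the \emph{coset ensemble} used in \cite[Theorem 5]{LSE}. In the latter, $nR$ is an integer and user $\bu\in\F_2^{nR}$ receives $\bu\bG+\bK$. The $nR\times n$ matrix $\bG$ and the vector $\bK$ are uniform, independent, and both secret.

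\begin{theorem}\label{thm:mark}
Against two pirates under the marking assumption, every rate below $R_0=1-h(1/4)=\frac34\log3-1$ is MD-achievable for the i.i.d.\ ensemble and for the coset ensemble. More precisely, if $R\le R_0-\gamma$, then the misidentification probability, averaged over the secret codebook, is at most $2^{-\gamma^2n}$ for every pair of pirates, every strategy and every way of breaking ties.
\end{theorem}

\begin{IEEEproof}
In both ensembles, the fingerprints of up to three distinct users are independent and uniform. For the coset ensemble this is a standard fact: $\bu\bG+\bK$ is the image of $(\bu,1)$ under a uniformly random linear map, and up to three distinct vectors $(\bu,1)$ are linearly independent. Indeed, a sum of two of them is nonzero, and a sum of one or three ends in $1$.

Fix the coalition. Then $|\bW|$ is distributed as $D$, and, given $\bX_A$, $\bX_B$ and $\bY$, each innocent fingerprint $\bZ$ is uniform. The marking assumption gives $d_H(\bY,\bX_A)+d_H(\bY,\bX_B)=|\bW|$, so the owner of $\bZ$ can be accused only if $d_H(\bY,\bZ)\le|\bW|/2$. The conditional mean of $3^{-d_H(\bY,\bZ)}$ is $(2/3)^n$. By Markov's inequality, this event therefore has conditional probability at most $3^{|\bW|/2}(2/3)^n$. The union bound shows that the misidentification probability is at most
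\[
\E\min\{1,M\,3^{D/2}(2/3)^n\}=\E\min\{1,2^S\},
\qquad S=\frac{\log3}{2}\Big(D-\frac n2\Big)+n(R-R_0).
\]
Since $\frac12\log3<1$ and $\E S\le-\gamma n$, Lemma~\ref{lem} completes the proof.
\end{IEEEproof}

The forgery depends on both pirates, so this argument needs an innocent fingerprint to be independent of the two jointly. That is why we check three-wise independence, where \cite{LSE} invokes pairwise independence.

\section{Conclusion}\label{sec:con}

For two averaging pirates and either random ensemble, the outcome of MD decoding is controlled by the number of users per unerased pattern, $2^{|\bW|-l}$. Up to constant factors, a union bound controls failure by this number, and a count of patterns controls success by its reciprocal. The mean of $D-l$ changes sign at $R=1/2$, and Lemma~\ref{lem} turns that change of sign into exponential bounds on both sides. Replacing the consistent words by a Hamming ball gives the achievable rate $1-h(1/4)$ under the marking assumption. We chose the exponent $\gamma^2$ for brevity and have not optimized it.

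\appendix[On parity check matrices of full rank]

The code $C$ in Theorem~\ref{thm:lin} has exactly $M$ words when $\bH$ has full rank. Each of the $2^l-1$ nontrivial combinations of the rows of $\bH$ vanishes with probability $2^{-n}$, and $l\le n-1$. So $\bH$ has full rank with probability at least $1/2$, and conditioning on this event at most doubles the probability of any other event.

\end{document}
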